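# Two Layers or NC¹-Complete: A Dichotomy for Finite-State Graph Tasks on Local Edge Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph sequence models read a graph as a list of tokens, and an order that keeps adjacent edges close together can make a global task easy for a recurrent model. Behrouz et al. (2024) showed that constant-depth Transformers cannot decide connectivity even at node locality 12, unless $\mathsf{TC}^0=\mathsf{NC}^1$, while a local encoder and one attention layer can count motifs. We ask which tasks lie between these two results. We consider all finite-state graph properties, which include everything definable in monadic second-order logic. We prove that each one is either decided at every fixed locality by a two-layer Transformer of constant embedding dimension, or is $\mathsf{NC}^1$-complete at some fixed locality. For properties closed under subgraphs or induced subgraphs, the two-layer case consists of those that reduce, at each locality, to finitely many forbidden motifs. Finally, we find the exact threshold for connectivity: it is $\mathsf{NC}^1$-complete at locality 6 and has constant-depth Transformers at locality 5.

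## 1 Introduction

Transformers and state space models (SSMs) are now common backbones for learning on graphs. Both require a graph to be written as a sequence, and their power depends on how it is written. Behrouz et al. (2024) measure the quality of an edge order by its *node locality*, the largest distance between two edges that share a node. At locality $k$, a recurrent model decides connectivity while remembering only $O(k)$ edges (their Theorem 4). Constant-depth Transformers fail at locality 12 unless $\mathsf{TC}^0=\mathsf{NC}^1$ (their Theorem 5). Motif counting, in contrast, needs only a local encoder and one attention layer (their Theorem 7).

One would expect many tasks between motif counting and connectivity, with each additional layer solving more of them. This is what happens on strings. The known Transformer simulations of solvable automata use a depth that grows with the automaton (Liu et al., 2023), and strict depth hierarchies hold for finite-precision Transformers and diagonal SSMs (Yang et al., 2025; Shakerinava et al., 2026).

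Graphs differ because a graph property must give the same answer on every order of the edges. In particular, it must give the same answer when a sequence is folded so that five distant stretches are read side by side. Folding increases locality only by a constant factor, and the five stretches can then be permuted as they are read. A property that notices an even permutation of them is $\mathsf{NC}^1$-hard. We show that a finite-state property that never notices one is computed by a sliding window followed by a single sum.

**Contributions and Roadmap.** In §2 we define finite-state graph tasks and the two kinds into which they fall. In §3.1 we present the dichotomy. Assuming $\mathsf{TC}^0\ne\mathsf{NC}^1$, it implies that if constantly many attention and diagonal SSM layers decide a finite-state task at locality $14k$, then two attention layers decide it at locality $k$. In §3.2 we show that, for tasks closed under subgraphs, those two layers do no more than motif counting. In §3.3 we lower the constant 12 to 6 and show that it cannot be lowered further. Appendices A and B contain background and related work, and Appendix C contains the proofs.

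## 2 Graph Tasks on Local Sequences: A Common Model

### 2.1 Tokenization

Graphs are finite and simple. An edge list does not show isolated nodes, so we discard them whenever they arise. A *property* $\mathcal P$ is a class of graphs closed under isomorphism. The input is a sequence $e_1,\dots,e_N$ listing each edge once, as an ordered pair of $O(\log N)$-bit identifiers. It is *$k$-local* if any two edges with a common node are at most $k$ positions apart.

Only equalities between identifiers matter. Let $\Sigma_k$ be the set of subsets of $\{1,2\}\times[k]\times\{1,2\}$. The *$k$-code* of a $k$-local sequence is the word $x\in\Sigma_k^N$ with

$$x_i=\{(\alpha,j,\beta): j<i \text{ and end } \alpha \text{ of } e_i \text{ equals end } \beta \text{ of } e_{i-j}\}.$$

The code determines the graph up to isomorphism. We write $L_k(\mathcal P)$ for the set of all $k$-codes of graphs in $\mathcal P$.

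### 2.2 Tasks and Models

**Definition 1.** A property $\mathcal P$ is *finite-state* if $L_k(\mathcal P)$ is regular for every $k$.

A single-pass recurrent model decides such a property by storing the last $k$ edges and an automaton state. Every property definable in monadic second-order logic with modular counting is finite-state, since the graph is interpretable in its code (Büchi, 1960; Courcelle, 1990). Examples include connectivity, acyclicity, planarity, 3-colorability, and Hamiltonicity.

By a *constant-depth model* we mean a polynomial-size, log-precision stack of constantly many attention layers, diagonal SSM layers, and feedforward blocks, applied to the given sequence. This covers Transformers, Mamba, and their hybrids. Such models lie in $\mathsf{TC}^0$ (Merrill & Sabharwal, 2023; Merrill et al., 2024). Weights may depend on $N$, and circuit classes are non-uniform. Constants may depend on $\mathcal P$ and $k$.

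### 2.3 Two Kinds of Tasks

Fix a window length $w$. Let $W_i=x_{i-w+1}\cdots x_i$, padded on the left with a blank symbol. For each possible window $W$, define its count and its position sum:

$$c_W=|\{i:W_i=W\}|,\qquad s_W=\sum_{i:\,W_i=W} i .$$

**Definition 2.** A property $\mathcal P$ is a *window task at locality $k$* if, for some $w$, membership of a $k$-code in $L_k(\mathcal P)$ is a fixed Boolean combination of integer linear inequalities in the $c_W$ and $s_W$, linear congruences in the $c_W$, and tests on the last window $W_N$.

**Definition 3.** A property $\mathcal P$ *simulates $A_5$ at locality $k$* if there are words $u,v$, words $z_g$ $(g\in A_5)$ of a common positive length, and a nonconstant $\chi:A_5\to\{0,1\}$ such that every word $u\,z_{g_1}\cdots z_{g_n}v$ is a $k$-code, and

$$u\,z_{g_1}\cdots z_{g_n}v\in L_k(\mathcal P)\iff \chi(g_n\cdots g_1)=1 .$$

**Proposition 1.** *Let $\mathcal P$ be finite-state.*

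1. *If $\mathcal P$ is a window task at locality $k$, a two-layer Transformer decides it on $k$-local sequences. It uses positional encodings, $O(1)$ heads, $O(1)$ embedding dimension, $O(\log N)$ precision, and polynomial-size feedforward blocks of constant depth.*
2. *If $\mathcal P$ simulates $A_5$ at locality $k$, deciding it on $k$-local sequences is $\mathsf{NC}^1$-complete under $\mathsf{AC}^0$ reductions.*
3. *These two hypotheses cannot both hold at the same locality.*

## 3 When Does Depth Help?

### 3.1 General Tasks on Graphs

Can a deeper constant-depth model solve a finite-state task that two layers cannot? Our main result shows that, up to a constant factor in locality, the two definitions above cover every case.

**Theorem 1.** *Let $\mathcal P$ be finite-state and let $k\ge1$. Then $\mathcal P$ is a window task at locality $k$, or it simulates $A_5$ at locality $14k$. Consequently, exactly one of the following holds:*

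- *$\mathcal P$ is a window task at every locality;*
- *$\mathcal P$ simulates $A_5$ at some locality.*

The theorem is unconditional. A complexity assumption enters only when hardness is turned into a lower bound for models.

**Corollary 1.** *Assume $\mathsf{TC}^0\neq\mathsf{NC}^1$. If a constant-depth model decides a finite-state property on all $14k$-local sequences, then a two-layer Transformer of constant embedding dimension decides it on all $k$-local sequences.*

Two layers cannot be reduced to one (Remark 1). The factor 14 is not optimized, and the constant embedding dimension may be very large.

**Takeaway.** Under the usual assumption, a finite-state task that has constant-depth models at every locality has two-layer models at every locality. Further layers, or a mixture of Mamba and attention, may reduce the constants but add no such task.

### 3.2 Motif Tasks on Graphs

Windows depend on the edge order. For properties closed under deletion, we can describe the easy case in terms of the graph alone.

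**Theorem 2.** *Let $\mathcal P$ be finite-state and closed under subgraphs (resp. induced subgraphs). If $\mathcal P$ does not simulate $A_5$ at locality $14k$, there is a finite list of graphs such that a graph with a $k$-local order belongs to $\mathcal P$ iff it contains none of them as a subgraph (resp. induced subgraph). Conversely, any property with such a list is a window task at locality $k$.*

Counts of induced or disconnected motifs are polynomials in counts of connected subgraphs. Hence the motif counter of Behrouz et al. (2024, Theorem 7), followed by a readout, already decides every property with such a list.

The theorem also gives a quick test for hardness: exhibit infinitely many minimal non-members of bounded locality. Cycles have 2-local orders, so acyclicity and bipartiteness are $\mathsf{NC}^1$-complete at locality 28. Thus cycle check, which Behrouz et al. treat as a local task in their experiments, is in the worst case on the same side as connectivity.

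For minor-closed properties, the easy case needs no promise on the order.

**Corollary 2.** *Every minor-closed property is either $\mathsf{NC}^1$-complete at some fixed locality, or defined on all graphs by finitely many forbidden subgraphs.*

The closure hypothesis in Theorem 2 cannot be dropped, as an adaptation of an example of Niemistö shows.

**Proposition 2.** *Some finite-state property is a window task at every locality but is not determined by the counts of any finite list of motifs, even at bounded locality.*

**Takeaway.** Among finite-state tasks closed under subgraphs, motif counting already covers everything that constant-depth models can decide at every locality, unless $\mathsf{TC}^0=\mathsf{NC}^1$.

### 3.3 Connectivity Tasks on Graphs

Theorem 1 does not say at which locality a hard task first becomes hard. For connectivity we determine this exactly.

**Theorem 3.** *Connectivity is $\mathsf{NC}^1$-complete on 6-local sequences. On 5-local sequences it is in $\mathsf{ACC}^0$ and is decided by a constant-depth, polynomial-width, log-precision Transformer.*

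**Takeaway.** Theorem 5 of Behrouz et al. (2024) holds with 6 in place of 12, and its conclusion fails at 5.

## 4 Conclusion

On sequences of bounded node locality, the two examples of Behrouz et al. represent all finite-state graph tasks. Either a task needs only local encoding and one round of pooling at every locality, or at some locality it is as hard as connectivity. We leave open the best constant in Theorem 1, and an order-free description of the easy tasks that are not closed under induced subgraphs.

## A Backgrounds

We use the following published results.

- **(F1)** Every regular language is in $\mathsf{NC}^1$. For every language in $\mathsf{NC}^1$ and every 5-cycle $\omega$, there is a polynomial-length sequence of elements of $A_5$, each determined by one input bit, whose product is $\omega$ on accepted inputs and $1$ otherwise (Barrington, 1989).
- **(F2)** If every subgroup of a fixed finite monoid is solvable, its prefix products are computable in $\mathsf{ACC}^0$ (Barrington & Thérien, 1988) and by a constant-depth, polynomial-width, log-precision Transformer (Liu et al., 2023).
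- **(F3)** The set of letter-count vectors of a regular language is defined by a Boolean combination of linear inequalities and congruences (Parikh, 1966; Ginsburg & Spanier, 1966).
- **(F4)** A property of words definable in first-order logic with successor depends only on a bounded prefix, a bounded suffix, and the counts of bounded-length factors up to a fixed threshold (Thomas, 1982).
- **(F5)** The *partition monoid* consists of the partitions of $[k]\cup[k]'$, multiplied by gluing the primed points of one factor to the unprimed points of the next. The *rank* of a partition is the number of blocks meeting both sides. A product has rank at most that of each factor. The elements of a subgroup have a common rank $r$, and the subgroup embeds in $S_r$ (see Wilcox, 2007).
- **(F6)** A minor-closed class has finitely many forbidden minors, and hence finitely many forbidden topological minors (Robertson & Seymour, 2004).

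## B Related Work

**Sequence Models for Graphs.** Our starting point is Behrouz et al. (2024). The hard instances in Theorem 3 compress their construction, which threads paths through a product of permutations. Other bounds for specific tasks concern connectivity in arbitrary order (Sanford et al., 2024), sorted deterministic connectivity (Merrill et al., 2026), and closed walks under adjacency tokenization (Bechler-Speicher et al., 2026). Theorem 1 instead classifies an entire family of tasks.

**Invariance and Locality.** The folding argument of Lemma 2 comes from finite model theory. Grohe and Schwentick (2000) interleave isomorphic neighborhoods in a linear order. Anderson et al. (2012) let input bits cross two such neighborhoods, obtaining a reduction from parity, and Harwath and Schweikardt (2016) extend this to cyclic shifts. We use $A_5$ and keep the node locality bounded. Those papers give necessary conditions for definability, whereas we also show that our condition yields a two-layer algorithm. Benedikt and Segoufin (2009) use swaps to characterize order-invariant first-order queries on strings and trees. The sign property in Proposition 2 is Niemistö's (see Harwath & Schweikardt, 2016, Example 2.5).

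**Algebraic Automata Theory.** Inserting idempotents and viewing a word as a trail in a finite graph are standard techniques. Thérien and Weiss (1985) showed that commuting loops do not make a language depend on factor counts alone. Amarilli and Paperman (2023) describe a larger class of languages using the order of rare factors as well. Lemma 3 is a statement of this kind. Because a graph property remains defined when a loop is detached from the word, a sign argument shows that only pieces occurring exactly once need to be ordered.

## C Proofs of Theoretical Results

### C.1 The Two Kinds of Tasks

*Proof of Proposition 1.* (1) Give position $i$ the encoding $(i,i^2)$. For each $j\in[w+k]$, one first-layer head at $i$ assigns position $i'$ the score $\lambda(2(i-j)i'-i'^2)$. Up to a term independent of $i'$, this equals $-\lambda(i'-i+j)^2$. With $\lambda=O(\log N)$ large enough, the head copies the identifiers of $e_{i-j}$ to within $1/10$. Heads with $j\ge i$ are ignored.

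A feedforward block compares identifiers and outputs the indicator vector of $W_i$, together with $i$ times that vector. Uniform attention in the second layer gives every $c_W/N$ and $s_W/N$ at the last token, which also holds $W_N$. A final block evaluates the Boolean combination. Each congruence concerns an integer of magnitude $O(N)$ and needs $O(N)$ ReLU units.

(2) Membership in $\mathsf{NC}^1$ follows from (F1), since the code is computable in $\mathsf{AC}^0$. The 5-cycles generate $A_5$, so $\chi(\omega a)\ne\chi(a)$ for some $a$ and some 5-cycle $\omega$. For hardness, take $g_1=a$, followed by the sequence from (F1) for the given language or its complement. Convert the resulting code to an edge sequence by naming each node after its first occurrence, which can be read from a single letter and its position.

(3) Suppose both hold. Let $Z=z_1^{\,w}$ and consider

$$u\,z_g\,Z z_a Z z_b Z z_b Z z_a Z\,z_{g'}\,v .$$

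A window meets at most one of the four blocks labeled $a$ or $b$, and such a window lies within that block and its two spacers. The blocks are equally spaced. Exchanging $a$ and $b$ therefore preserves every $c_W$, every $s_W$, and $W_N$. Hence $\chi(g'\,abba\,g)=\chi(g'\,baab\,g)$ for all $g,g'$.

Indistinguishability by $\chi$ in all two-sided contexts is a congruence on $A_5$. Since $A_5$ is simple and $\chi$ is nonconstant, this congruence is equality. Thus $abba=baab$ for all $a,b$, which fails for $a=(12)(34)$ and $b=(12345)$. ∎

**Remark 1.** Being a matching is a window task. On 1-local inputs, let Alice choose the odd edges and Bob the even edges, so that $e_{2i-1}$ and $e_{2i}$ meet iff $i$ lies in both of their sets. The communication argument of Sanford et al. (2023) then shows that a one-layer Transformer read at the last token needs heads × dimension × precision $=\Omega(N)$.

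### C.2 Configurations and Splices

A *configuration* is a finite disjoint union of directed paths and cycles whose elements, called *positions*, carry letters of $\Sigma_k$. A *run* is a sequence of distinct consecutive positions. A configuration is *legal* if every cycle has at least $2k+1$ positions and every run of at most $2k+1$ positions spells a factor of a $k$-code.

Give each position $p$ an edge with ends $(p,1)$ and $(p,2)$. The ends $(p,\alpha)$ and $(q,\beta)$ are *linked* if $q$ is $j$ steps before $p$ and the letter at $p$ contains $(\alpha,j,\beta)$. We regard this relation as symmetric.

**Lemma 1.** *In a legal configuration $X$, being equal or linked is an equivalence relation, and identifying linked ends gives a simple graph $G(X)$. Moreover, the set of $k$-codes is regular.*

*Proof.* Suppose two ends are linked to $(q,\beta)$. The positions within $k$ steps of $q$ form a run, which spells a factor of the code of an actual sequence. In that sequence all three ends are the same node. So the first two ends are equal, or they lie at distinct positions at most $k$ apart, in which case the later letter links them. This proves transitivity.

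Links join distinct positions, so there are no loops. Two positions are within $k$ steps in at most one direction. A pair of parallel edges would therefore be recorded in a single letter, which does not happen in a code.

It follows that the codes are exactly the legal paths in which no letter points before the first position. This is a regular condition. ∎

A *gap* is a pair of consecutive positions. Gaps $\gamma_1,\dots,\gamma_r$ are *$h$-matched* if the runs of $2h$ positions centered on them exist, are pairwise disjoint, and spell the same word. For $g\in S_r$, the *splice* $X^g$ makes the right position of $\gamma_{g(i)}$ the successor of the left position of $\gamma_i$, for each $i$.

If $X$ is legal and $h\ge2k$, then $X^g$ is legal. Indeed, each new cycle has at least $2h$ positions, and each short run through a new gap spells a word already spelled in $X$.

For the rest of §C.2 and in §C.3, fix a finite-state $\mathcal P$ that does **not** simulate $A_5$ at locality $14k$.

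**Lemma 2.** *There is $h\ge2k$ such that, for every legal $X$, every five $h$-matched gaps, and every $g\in A_5$, we have $G(X)\in\mathcal P$ iff $G(X^g)\in\mathcal P$.*

*Proof.* Take a deterministic automaton over $\Sigma_{14k}$ whose state determines both whether a word is a code and whether it lies in $L_{14k}(\mathcal P)$. Let $Q$ be its state set, $\ell=2^{60|Q|}$, and $h=2k\ell$. Suppose that $\chi(g)=\mathbf 1[G(X^g)\in\mathcal P]$ is nonconstant on $A_5$ for some $X$ and five $h$-matched gaps. We construct a simulation of $A_5$.

*Step 1: folding.* Start ten walkers. For $i\in[5]$, walker $i$ moves right from $\gamma_i$ and walker $5+i$ moves left. They act in rounds, in the order $1,\dots,10$. On its turn a walker appends the next position in its direction to a list. If that position does not exist or is already listed, the walker stops permanently.

This lists every component containing one of the gaps. Append the other components one at a time, listing a path in its own order and a cycle with two walkers started at any gap.

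Consecutive positions of $X$ are at most 10 apart in the list. To see this, suppose a walker lists $p$ before its neighbor $q$ is listed. Either $p,q$ form a starting gap and are listed in the same round, or $q$ is that walker's next position and is listed no later than its next turn.

Let $p_{m,i}$ be the $m$-th position to the right of $\gamma_i$. The five runs are disjoint, so for $m\le h$ this position occupies place $10(m-1)+i$ in the list.

*Step 2: switches.* Put $m_t=(2t-1)k$ for $t\in[\ell]$. Given $\mathbf g\in A_5^\ell$, form $X(\mathbf g)$ by making $p_{m_t+1,\,g_t(i)}$ the successor of $p_{m_t,\,i}$, for all $t$ and $i$.

For $m\le m_\ell$, map $p_{m,i}$ to $p_{m,\,g_\ell\cdots g_t(i)}$, where $t$ is least with $m_t\ge m$. Fix all other positions. Since the letter at $p_{m,i}$ does not depend on $i$, this is an isomorphism

$$X(\mathbf g)\cong X^{g_\ell\cdots g_1}.$$

In particular, $X(\mathbf g)$ is legal. Its consecutive positions are at most $10+4$ apart in the list from Step 1. By Lemma 1, that list is a $14k$-local order of $G(X(\mathbf g))$.

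A run of at most $k$ steps that crosses switch $t$ lies entirely in rounds $2k(t-1)+1,\dots,2kt$. So the links at positions in those rounds depend only on $g_t$, and the links at positions after round $h$ do not depend on $\mathbf g$. The $14k$-code therefore has the form

$$B_1(g_1)\cdots B_\ell(g_\ell)\,v_0,\qquad |B_t(g_t)|=20k,\tag{1}$$

and it lies in $L_{14k}(\mathcal P)$ iff $\chi(g_\ell\cdots g_1)=1$.

*Step 3: pumping.* For $0\le t\le\ell$, let $R_t\subseteq Q\times A_5$ consist of all pairs

$$\big(\text{state after }B_1(g_1)\cdots B_t(g_t),\ \ g_t\cdots g_1\big).$$

By the choice of $\ell$, we have $R_i=R_j$ for some $i<j$. Define

$$u=B_1(1)\cdots B_i(1),\quad z_g=B_{i+1}(g)B_{i+2}(1)\cdots B_j(1),\quad v=B_{j+1}(1)\cdots B_\ell(1)v_0 .$$

If $(q,a)\in R_i$ and $z_g$ takes $q$ to $q'$, then $(q',ga)\in R_j=R_i$. By induction, the state after $uz_{g_1}\cdots z_{g_n}$, paired with $g_n\cdots g_1$, lies in $R_j$. After reading $v$, the automaton is thus in the same state as after some word (1) with product $g_n\cdots g_1$. This verifies Definition 3, a contradiction. ∎

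### C.3 The Dichotomy

Choose a morphism $\eta:\Sigma_k^*\to M$ to a finite monoid that recognizes both the set of $k$-codes and $L_k(\mathcal P)$. Let $n=|M|$, and let $E$ be the set of idempotents that are images of nonempty words. For $f\in E$, choose such a word $y_f$ and put $C_f=y_f^{3h}$, so that $\eta(C_f)=f$. We use Lemma 2 in the following form.

> **(S)** If a legal configuration contains three disjoint runs spelling $C_fC_f$, splicing their midpoints by a 3-cycle preserves membership in $\mathcal P$.

To obtain (S), add the two gaps at distance $2h|y_f|$ from the first midpoint. The five gaps are $h$-matched, and a 3-cycle is even.

**Cutting a code into pieces.** Call a position $i\ge n$ of a code $x$ an *anchor* if

$$\eta(x_{i-n+1}\cdots x_i)\,f=\eta(x_{i-n+1}\cdots x_i)$$

for some $f\in E$. Label it by the first such $f$ in a fixed order.

If $n\le i\le N-n$, one of $i,\dots,i+n-1$ is an anchor. Indeed, two of the $n+1$ words $x_{i+1}\cdots x_{i+j}$, $0\le j\le n$, have the same image. The image of the shorter one is then fixed under right multiplication by the image of a nonempty word, and hence by an idempotent power of that image. The same holds for the length-$n$ factor ending where the shorter word ends.

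Cutting after every anchor therefore gives *pieces* $\xi_0,\dots,\xi_r$ of length at most $2n$, the last possibly empty. The *type* of a piece $\xi$ is $(f,\xi,f')$. Its *tail* $f$ is the label of the preceding anchor, and its *head* $f'$ is the label of the anchor at which it is cut. We use a new symbol $*$ for the first tail and the last head, and let $C_*$ be empty. There are finitely many types. A piece, or its type, is *unique* if that type occurs exactly once in $x$. The first piece is always unique.

To *inflate* a piece is to replace it by $C_f\xi C_{f'}$. Inflating all pieces gives a word $\tilde x$ with $\eta(\tilde x)=\eta(x)$, because the image of the prefix ending at each anchor absorbs that anchor's label. Thus $\tilde x$ is a code with the same answer as $x$.

**Lemma 3.** *Suppose two $k$-codes $x,x'$ have equally many pieces of each type, and their unique types occur in the same order. Then $x\in L_k(\mathcal P)$ iff $x'\in L_k(\mathcal P)$.*

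*Proof.* Let $A$ be the set of pieces of $x$, and let $A_f$ be the set of those with tail $f$. A *routing* is a permutation $\pi$ of $A$ such that the tail of $\pi(a)$ always equals the head of $a$. It defines a configuration $X_\pi$ in which the inflated piece $a$ is followed by the inflated piece $\pi(a)$, unless the head of $a$ is $*$.

This configuration is legal. Its cycles have at least $6h$ positions. Each short run lies inside an inflated piece or inside a junction $C_fC_f$, and both are factors of $\tilde x$.

The junctions are pairwise disjoint. By (S), composing $\pi$ on the left with a 3-cycle inside one $A_f$ preserves the answer. Consequently:

> $X_\pi$ and $X_{\rho\pi}$ have the same answer whenever $\rho$ restricts to an even permutation of every $A_f$.

Let $\sigma$ be the cyclic successor map on the pieces of $x$. Transport the cyclic successor map of $x'$ to $A$ along any type-preserving bijection, and call it $\sigma'$. Then $X_\sigma\cong\tilde x$ and $X_{\sigma'}\cong\tilde x'$. The permutation $\rho=\sigma'\sigma^{-1}$ preserves every $A_f$. Call $f$ *odd* if $\rho$ is odd on $A_f$. It suffices to choose the bijection so that no $f$ is odd.

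Let $\Gamma$ be the graph on $E\cup\{*\}$ that joins the tail and head of each type occurring at least twice. We claim that each component $S$ of $\Gamma$ contains an even number of odd vertices.

Let $\theta$ send each unique piece to the cyclically preceding unique piece, and fix all other pieces. By hypothesis, $\theta$ is the same for $\sigma$ and $\sigma'$. Each cycle of $\sigma\theta$ consists of one unique piece and the maximal stretch of non-unique pieces just before it. All tails in such a cycle lie in one component of $\Gamma$. Hence $\sigma\theta$ preserves $A_S=\bigcup_{f\in S}A_f$, and its number of cycles on $A_S$ is the number of unique pieces there. The same holds for $\sigma'\theta$. These two permutations therefore have the same sign on $A_S$. So $\rho=(\sigma'\theta)(\sigma\theta)^{-1}$ is even on $A_S$, which proves the claim.

Now let $\tau$ transpose two pieces of the same type $(f,\xi,f')$, with $f\ne f'$. Changing the bijection by $\tau$ replaces $\sigma'$ by $\tau\sigma'\tau$, and hence replaces $\rho$ by

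$$\tau\,\rho\,(\sigma\tau\sigma^{-1}).$$

Here $\tau$ is a transposition in $A_f$ and $\sigma\tau\sigma^{-1}$ is a transposition in $A_{f'}$. So we may flip the parities at the two ends of any edge of $\Gamma$. Pair the odd vertices within each component, and flip along a path joining each pair. No odd vertex remains. ∎

*Proof of Theorem 1.* We show that the property fixed above is a window task at locality $k$, with $w=3n$.

The window $W_i$ determines whether $i$ is an anchor and, if so, the type of the piece cut there. The window $W_N$ determines the type of the last piece. So the multiplicity of each type is a sum of some $c_W$, or is given by a test on $W_N$. The end position of each unique piece other than the last is the corresponding sum of $s_W$. The order of the unique types is therefore determined by linear inequalities and $W_N$.

For each of the finitely many sequences $\lambda$ of distinct types, let $T_\lambda$ be the set of type sequences of codes in $L_k(\mathcal P)$ whose unique types are, in order, $\lambda$. A finite transducer computes the type sequence of a code, and the condition on unique types is regular. Hence $T_\lambda$ is regular. By Lemma 3, a code with order $\lambda$ lies in $L_k(\mathcal P)$ iff its multiplicity vector is a letter-count vector of $T_\lambda$. By (F3), this condition has the form required in Definition 2.

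The two final alternatives of the theorem exclude each other by Proposition 1(3). ∎

Corollary 1 follows from Theorem 1 and Proposition 1(1)–(2).

### C.4 Forbidden Motifs

*Proof of Theorem 2.* Deleting edges preserves $k$-locality. It therefore suffices to bound the length of a $k$-code $x$ of a minimal non-member. We use $\eta$ and (S) from §C.3.

Color each pair $i<j$ of multiples of $3k+1$ by $\eta(x_{i+1}\cdots x_j)$. If $x$ is long enough, Ramsey's theorem gives four indices whose pairs all have one color $f$. Then $f\in E$ and

$$x=u\,y_1y_2y_3\,v,\qquad \eta(y_i)=f,\quad |y_i|\ge3k+1 .$$

Delete the edge at position $k+1$ of $y_2$. In the induced case, delete one of its nodes instead. All deleted edges lie in the first $2k+1$ positions of $y_2$, and a letter changes only if it follows a deleted edge by at most $k$ positions. So the new code is $uy_1y_2'y_3v$ for some $y_2'$. By minimality, it lies in $L_k(\mathcal P)$. Writing $C=C_f$, the word

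$$u\,C\mid C\,y_2'\,C\mid C\,C\mid C\,v$$

has the same image under $\eta$, so it also lies in $L_k(\mathcal P)$.

Splice the three marked gaps by the cycle $1\mapsto3$, $2\mapsto1$, $3\mapsto2$. By (S), the resulting graph is in $\mathcal P$. The resulting configuration consists of two cycles and the path $uCCv$. The graph of this path is a union of components of the whole graph, so it too is in $\mathcal P$. But $\eta(uCCv)=\eta(x)$, a contradiction.

Conversely, two ends can be equal only when their positions are at most $k$ apart. Containing a fixed subgraph or induced subgraph is therefore expressible over the code in first-order logic with successor. Apply (F4). Padded windows determine the prefix, and $W_N$ determines the suffix. ∎

*Proof of Corollary 2.* By (F6), the property is definable in monadic second-order logic, and so is finite-state. Also by (F6), there is $m$ such that every subgraph-minimal non-member is a subdivision of a graph with at most $m$ edges.

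Such a subdivision has a $2m$-local order. Start a walker at each end of each subdivided edge, and let the walkers list edges in turn as in Lemma 2. All edges at original nodes appear in the first round, and consecutive edges of a path are at most $2m$ apart.

Apply Theorem 2 with $k=2m$. Unless the property simulates $A_5$ at locality $28m$, it has only finitely many minimal non-members. ∎

*Proof of Proposition 2.* Orient an edge from $u$ to $v$ when $(\deg u,\deg v)\in\{(2,3),(3,4),(4,2)\}$. Let $\mathcal P$ say that these arcs form an even permutation of the nodes of degree at least 2.

In a $k$-local sequence, a bounded stretch of the code determines whether a given node of degree at least 2 fails to have exactly one incoming and one outgoing arc. Now order the nodes by first occurrence. If two arcs are more than $k$ positions apart, both ends of the later arc follow both ends of the earlier one, so they do not form an inversion. Hence, for large $w$, the numbers of failures and of inversions are each linear in the $c_W$, up to a term determined by $W_N$. The property says that the first number is zero and the second is even. It is thus finite-state and a window task at every locality.

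Attach $0,1,2,0,1,2,\dots$ leaves to the successive nodes of a cycle. Two such cycles of length $3j$ give an even permutation, and one of length $6j$ gives an odd permutation. Both graphs have bounded locality. For any finite list of motifs, they have equal counts once $j$ is large. ∎

### C.5 The Threshold for Connectivity

*Proof of Theorem 3.* *Locality 6.* Let each of $\tau_1,\dots,\tau_n\in S_5$, with $n\ge2$, be the identity or an adjacent transposition. For $t\in[n]$ and $i\in[5]$, place the edge

$$\{v_{t-1,i},\,v_{t,\tau_t(i)}\}$$

at position $5(t-1)+i$. Merge $v_{0,1},\dots,v_{0,4}$ into one node, and merge $v_{n,1},\dots,v_{n,4}$ into another. Each merged node occurs within five consecutive positions. For $0<t<n$, the two occurrences of $v_{t,j}$ are $5+j-\tau_t^{-1}(j)\le6$ apart. So the sequence is 6-local.

The graph is a union of five paths, at least three of which join the two merged nodes. It is connected iff $\tau_n\cdots\tau_1(5)\ne5$. Every element of $S_5$ is a product of ten permitted factors, and a 5-cycle moves the point 5. Thus (F1) gives hardness. Membership in $\mathsf{NC}^1$ holds because connectivity is finite-state.

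*Locality 5.* Assume $N\ge5$. For $i\ge5$, let $\pi_i$ partition the edges $e_{i-4},\dots,e_i$ according to the components of the graph formed by $e_1,\dots,e_i$. The whole graph is disconnected iff

- $\pi_N$ has more than one block, or
- for some $i>5$, the edge $e_{i-5}$ is a singleton in $\pi_{i-1}$ and does not meet $e_i$.

Indeed, in the second case locality prevents the component of $e_{i-5}$ from meeting $e_i$ or any later edge. Conversely, if a component misses the last five edges, its last edge witnesses the second case.

For $i>5$, let $D_i$ be the partition of $[5]\cup[5]'$ generated by joining $j+1$ to $j'$ for each $j<5$, and joining $5'$ to each $j$ for which $e_i$ meets $e_{i-6+j}$. Then $\pi_i$ is determined by $\pi_5$ and the product $D_6\cdots D_i$.

Consider a subgroup of the monoid generated by all possible $D_i$. If its rank is at most 4, it embeds in $S_4$ by (F5) and is solvable. If its rank is 5, its elements are products of generators of rank 5. A generator has rank 5 only when $5'$ is joined to $1$ and to nothing else. That generator is the cyclic shift, so the subgroup is cyclic.

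By (F2), all the $\pi_i$ are computable in $\mathsf{ACC}^0$ and by a constant-depth Transformer. Computing the $D_i$ and $\pi_5$ beforehand, and testing the two conditions afterwards, adds only constant depth. ∎
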